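\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{A}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EQ}{\mathbb E_{\mathbb Q}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{How Much Rotational Indeterminacy Is There in the Approximate Factor Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The population normalised principal components of an approximate factor model are known to converge in mean square when the averaged Gram matrix of the loadings has a positive definite limit with distinct eigenvalues. We replace this sufficient condition by necessary and sufficient ones. The angle $\theta_n$ between the $j$-th components of $n$ and of $n+1$ series is an explicit function of the covariance eigenvalues. Among all covariance structures with given eigenvalues, the component converges for almost every one if $\sum\theta_n^2<\infty$, and for almost none otherwise. We obtain the mean squared error exactly. For the common component, convergence holds for every such structure if and only if $\sum\theta_n<\infty$. Weak factors and tied limiting eigenvalues are allowed, and for strong factors the critical eigenvalue gap is of order $\sqrt n$ rather than $n$. Finally, we identify the subspaces in which rotational indeterminacy persists. If the gaps diverge and the variances are bounded, the components become uniformly distributed over the rotations of these subspaces.
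\end{abstract}

\section{Introduction}
Consider a panel $(y_{it}: i\in\mathbb N,\ t\in\mathbb Z)$ of jointly weakly stationary series with mean zero. In the approximate factor model of \citet{CR} it splits as
\begin{equation}\label{eq:model}
y_{it}=C_{it}+e_{it}=\Lambda_iF_t+e_{it},\qquad\text{or}\qquad y_t^n=\Lambda^nF_t+e_t^n
\end{equation}
for the first $n$ series. There are $r$ factors, the loadings are deterministic and the idiosyncratic terms are weakly correlated.

The model determines the space spanned by $F_t$, but no basis of it. The classical results for the sample normalised principal components $\hat F_t^n$ \citep{SW,Bai} therefore have the form
\[
\norm{\hat F_t^n-\hat H_nF_t}\overset{P}{\to}0,
\]
with a matrix $\hat H_n$ that depends on the sample. \citet{BN13} remove this matrix by normalising factors and loadings within the sample. \citet{JUY} do so for weak factors of the kind studied by \citet{BN23}. These targets still change with $n$ and $T$.

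\citet{G} asked whether the population normalised principal components $F_t^n$ have a limit. His main assumption is
\begin{equation}\label{eq:old}
\norm{n^{-1}(\Lambda^n)'\Lambda^n-\Gamma_\Lambda}=\mathcal O(n^{-1/2}),\qquad \Gamma_\Lambda>0\text{ with distinct eigenvalues},
\end{equation}
and his conclusion is that, up to signs,
\begin{equation}\label{eq:oldrate}
\E\norm{F_t^n-F_t^\infty}^2=\mathcal O(n^{-1}).
\end{equation}
The strongest version known to us is \citet[Theorem 3]{BG}. They keep \eqref{eq:old}, note that its rate is only needed for the rate in \eqref{eq:oldrate}, and give an example with $\Gamma_\Lambda=I_2$ in which convergence fails. This leaves open which parts of \eqref{eq:old} matter, whether tied limiting eigenvalues always prevent convergence, and what happens when there is no limit.

We answer these questions in terms of the eigenvalues $\mu_1^n\ge\mu_2^n\ge\cdots$ of the covariance matrix of $y_t^n$, through the weights
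\begin{equation}\label{eq:w}
w_{jk}^n=\frac{(\mu_j^{n+1}-\mu_j^n)(\mu_k^{n+1}-\mu_k^n)}{(\mu_j^n-\mu_k^n)(\mu_j^{n+1}-\mu_k^{n+1})},\qquad W_j^n=\sum_{k\ne j}w_{jk}^n .
\end{equation}
The covariance structures that share these eigenvalues for all $n$ carry a natural uniform distribution, defined in Section \ref{sec:setup}.
\begin{itemize}
\item[(i)] The $j$-th component converges for almost every such structure if $\sum_nW_j^n<\infty$, and for almost none otherwise. Its mean squared error is asymptotic to $\sum_{m\ge n}W_j^m$ (Theorem \ref{thm:ae}). No factor structure is assumed. With bounded variances, gaps of order $n$ alone give the rate \eqref{eq:oldrate} on average over the class, and gaps of order $n^\beta$ with $\beta>1/2$ give convergence. The exponent $1/2$ is sharp.
\item[(ii)] In a given factor model whose $j$-th gap diverges, however slowly, the $j$-th component converges if and only if the $j$-th eigenvector of $(\Lambda^n)'\Lambda^n$ does. This happens for all loadings with the same eigenvalues if and only if $\sum_n(W_j^n)^{1/2}<\infty$, with the weights now computed from the common component (Theorem \ref{thm:all}). The first statement comes with a bound that contains \eqref{eq:oldrate}. The second shows that ``almost every'' in (i) cannot be replaced by ``every''.
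\item[(iii)] Join $j$ and $k$ when $\sum_nw_{jk}^n=\infty$. The connected components of this graph almost surely split the factor space into orthogonal subspaces. If the angles between successive components tend to zero, every orthonormal basis of each subspace is approached infinitely often (Theorem \ref{thm:haar}).
\end{itemize}

Several tools are borrowed. The formulas for a rank-one update are classical \citep{BNS}. Sequences of vectors with prescribed interlacing eigenvalues were parametrised in frame theory by \citet{CFMPS}. Product formulas such as Lemma \ref{lem:angle} are known from work on the orthogonality catastrophe, see \citet{Gebert}. \citet{MNN} used martingales to follow eigenvectors through rank-one updates with random phases, and \citet{Naj} proved eigenvector convergence for unitarily invariant ensembles. Those two papers treat particular random ensembles, whereas here the eigenvalues are arbitrary and the conditions are necessary and sufficient. The dichotomy in (i) follows the pattern of \citet{Kak}. Lemma \ref{lem:haar} belongs to the theory of infinite products on compact groups \citep{Cs}, and its last step resembles arguments for products of contractions \citep{AA}.

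\section{General Setup}\label{sec:setup}
By stationarity we may fix $t$ and omit it until Section \ref{sec:est}. Let $\mathbb H$ be the closed span of $y_1,y_2,\dots$, with inner product $\ip fg=\E fg$. Norm convergence in $\mathbb H$ is then convergence in mean square. Let $\Gamma_y^n$, $\Gamma_C^n$ and $\Gamma_e^n$ be the covariance matrices of $y^n$, $C^n$ and $e^n$. Write $\mu_k(A)$ for the $k$-th largest eigenvalue of $A$, and put $\mu_k^n=\mu_k(\Gamma_y^n)$, with $\mu_k^n=0$ for $k>n$. The $j$-th normalised principal component is
\[
F_j^n=(\mu_j^n)^{-1/2}(p_j^n)'y^n,
\]
where $p_j^n$ is a unit eigenvector of $\Gamma_y^n$ for $\mu_j^n$. We say that $F_j^n$ \emph{converges} if it does so in mean square for some choice of signs. This property depends only on the covariances of $(y_i)$.

The operator
\[
S_nf=\sum_{i\le n}\ip{y_i}{f}\,y_i
\]
on $\mathbb H$ has the same nonzero eigenvalues as $\Gamma_y^n$, and the $F_j^n$ are its unit eigenvectors. Adding a series is a rank-one update of $S_n$.

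Let $g_j^n=\min_{k\ne j}|\mu_j^n-\mu_k^n|$ be the $j$-th gap. Call $j$ \emph{regular} if $g_j^n>0$ for all large $n$. This says only that $F_j^n$ is eventually well defined up to sign. Put $\Delta_k^n=\mu_k^{n+1}-\mu_k^n$. Taking traces and using Cauchy's interlacing theorem,
\begin{equation}\label{eq:inter}
\sum_k\Delta_k^n=\E y_{n+1}^2,\qquad \mu_{k+1}^{n+1}\le\mu_k^n\le\mu_k^{n+1}.
\end{equation}
Interlacing gives $0\le w_{jk}^n\le1$ for regular $j$ and large $n$. For a finite set $J$ of regular indices, let $P_J^n$ be the orthogonal projection on the span of $(F_j^n)_{j\in J}$, and define
\[
W_J^n=\sum_{j\in J,\,k\notin J}w_{jk}^n,\qquad \rho_J^n=\sum_{m\ge n}W_J^m,\qquad c_J^n=\prod_{j\in J,\,k\notin J}(1-w_{jk}^n)^{1/2}.
\]
We write $j$ for $\{j\}$. Note that
\begin{equation}\label{eq:cW}
1-\exp(-W_J^n)\le1-(c_J^n)^2\le W_J^n .
\end{equation}
The following assumptions are used only where they are mentioned.

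\begin{assumption}[Factor Structure]\label{A1}
Equation \eqref{eq:model} holds with $\E FF'=I_r$, $\E Fe_i=0$ for all $i$, $\mu_r(\Gamma_C^n)\to\infty$ and $\sup_n\mu_1(\Gamma_e^n)\le B_e<\infty$.
\end{assumption}
\begin{assumption}[Bounded Variances]\label{A2}
$\sup_i\E y_i^2\le\sigma^2<\infty$.
\end{assumption}

By \citet{CR}, see also \citet[Theorem 2 and Section 2.2]{BG}, A\ref{A1} holds if and only if $\mu_r^n\to\infty$ and $\sup_n\mu_{r+1}^n<\infty$. In that case the span of the first $r$ components converges to the factor space.

Let $\mathcal M$ be the class of infinite covariance matrices $\Gamma$ whose leading block $\Gamma^n$ has the same eigenvalues as $\Gamma_y^n$ for every $n$. Its members have the same variances, and they all satisfy A\ref{A1} if one does. Suppose $\Gamma^{n+1}$ arises from $\Gamma^n$ by adding a column $\gamma\in\mathbb R^n$ and a diagonal entry $v$. If $\Pi_\mu$ denotes the eigenprojections of $\Gamma^n$, then
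\[
\det(x-\Gamma^{n+1})=\det(x-\Gamma^n)\Big(x-v-\sum_\mu\frac{\norm{\Pi_\mu\gamma}^2}{x-\mu}\Big).
\]
So prescribing the eigenvalues of $\Gamma^{n+1}$ is the same as prescribing $v$ and the lengths $\norm{\Pi_\mu\gamma}$. The admissible columns form a product of spheres. The \emph{uniform distribution} $\Q$ on $\mathcal M$ draws each new column uniformly from this product. When the eigenvalues are simple, it tosses a fair coin for the sign of the covariance between the new series and each current component. ``Almost every'' refers to $\Q$.

This distribution arises in familiar models. Suppose the law of a random $\Gamma$ is invariant under orthogonal transformations of the first $n$ series, for each $n$. Given the eigenvalues, the pair $(\Gamma^n,\gamma)$ is then uniform on its orbit, so the conditional law of $\Gamma$ is $\Q$. An example is the common component with independent $N(0,\Sigma)$ loadings, for any $\Sigma$.

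\section{The Convergence Result}
We first show that the eigenvalues determine the size of each step taken by the components.

\begin{lemma}\label{lem:angle}
For a finite set $J$ of regular indices and all large $n$,
\[
\big|\det\big(\ip{F_j^{n+1}}{F_k^n}\big)_{j,k\in J}\big|=c_J^n .
\]
In particular, the angle $\theta_n$ between the lines through $F_j^n$ and $F_j^{n+1}$ satisfies $\cos\theta_n=c_j^n$.
\end{lemma}
\begin{proof}
Embed $y_1,\dots,y_{n+1}$ isometrically in $\mathbb R^{n+1}$. The claim then concerns a symmetric matrix $S$ and its update $S+yy'$. Let their eigenvalues be $a_k$ and $b_k$, with unit eigenvectors $f_k$ and $f_k^+$. Put $z_k=y'f_k$ and $z_k^+=y'f_k^+$.

Both sides of the claim are continuous in $(S,y)$ as long as the eigenvalues indexed by $J$ are simple. We may therefore assume that the $a_k$ are distinct and that no $z_k$ vanishes, so that the interlacing is strict. Then
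\[
\ip{f_j^+}{f_k}=\frac{z_j^+z_k}{b_j-a_k},\qquad 1-w_{jk}=\frac{(a_j-b_k)(b_j-a_k)}{(a_j-a_k)(b_j-b_k)} .
\]
The matrix determinant lemma gives
\[
\prod_k\frac{x-b_k}{x-a_k}=1-\sum_k\frac{z_k^2}{x-a_k},\qquad \prod_k\frac{x-a_k}{x-b_k}=1+\sum_k\frac{(z_k^+)^2}{x-b_k}.
\]
Multiplying the residues at $a_j$ and at $b_j$ yields
\[
(z_jz_j^+)^2=(b_j-a_j)^2\prod_{k\ne j}(1-w_{jk}).
\]
By Cauchy's determinant formula,
\[
\Big[\det\Big(\frac1{b_j-a_k}\Big)_{j,k\in J}\Big]^2=\prod_{j\in J}\Big[(b_j-a_j)^{-2}\prod_{k\in J\setminus\{j\}}(1-w_{jk})^{-1}\Big].
\]
The squared determinant in the lemma is this expression times $\prod_{j\in J}(z_jz_j^+)^2$, which is $(c_J^n)^2$.
\end{proof}

The directions of the steps are not determined, and the next lemma describes how they can be changed. Let $\mathcal O_n$ be the group of orthogonal operators on $\mathbb H$ that commute with $S_n$ and are the identity on its kernel. It is a finite product of finite-dimensional orthogonal groups.

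\begin{lemma}\label{lem:rep}
Let $Q_n\in\mathcal O_n$, $G_0=I$, $G_n=Q_1\cdots Q_n$ and $\tilde y_n=G_{n-1}y_n$. The operators associated with $(\tilde y_n)$ are
\[
\tilde S_n=G_{n-1}S_nG_{n-1}'=G_nS_nG_n',
\]
so the covariance matrix of $(\tilde y_n)$ lies in $\mathcal M$. If the $Q_n$ are independent and Haar distributed, this matrix has law $\Q$.
\end{lemma}
\begin{proof}
The second equality holds because $Q_n$ commutes with $S_n$. Adding the term of $\tilde y_{n+1}=G_ny_{n+1}$ to $G_nS_nG_n'$ gives $G_nS_{n+1}G_n'$. The first equality follows by induction.

Define $V:\mathbb H\to\mathbb R^n$ by $Vf=(\ip{\tilde y_i}{G_{n-1}f})_{i\le n}$. This map depends only on $Q_1,\dots,Q_{n-1}$, and $V'V=S_n$, $VV'=\tilde\Gamma^n$. It annihilates the kernel of $S_n$. For $\mu>0$ it maps the $\mu$-eigenspace of $S_n$ onto that of $\tilde\Gamma^n$ as $\sqrt\mu$ times an isometry. The new column of $\tilde\Gamma^{n+1}$ is $VQ_ny_{n+1}$. Given $Q_1,\dots,Q_{n-1}$, it is thus uniform on a product of spheres in the eigenspaces of $\tilde\Gamma^n$. Since the column is admissible, these are the spheres that define $\Q$.
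\end{proof}

For random $Q_n$ we write $\mathcal F_n=\sigma(Q_1,\dots,Q_{n-1})$. Expectation over the $Q_n$ is denoted by $\EQ$, to distinguish it from expectation over the data.

\begin{theorem}[Almost Every Covariance Structure]\label{thm:ae}
Let $J$ be a finite set of regular indices.
\begin{itemize}
\item[(i)] If $\sum_nW_J^n<\infty$, then for almost every member of $\mathcal M$ the projections $P_J^n$ converge in operator norm to a projection $P_J^\infty$. For all large $n$ and all $x>0$,
\[
\Q\big(\norm{P_J^n-P_J^\infty}\ge x\big)\le2\exp\big(-x^2/(2\rho_J^n)\big).
\]
For $J=\{j\}$, choose the signs so that $\ip{F_j^n}{F_j^{n+1}}\ge0$. Then $F_j^n$ almost surely has a mean square limit $F_j^\infty$, and for all large $n$
\[
\EQ\norm{F_j^n-F_j^\infty}^2=2\Big(1-\prod_{m\ge n}c_j^m\Big)=(1+o(1))\,\rho_j^n .
\]
\item[(ii)] If $\sum_nW_J^n=\infty$, then for almost every member of $\mathcal M$ the projections $P_J^n$ do not converge in operator norm. In particular, for $J=\{j\}$, $F_j^n$ converges for no choice of signs.
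\end{itemize}
\end{theorem}
\begin{proof}
Let $d=|J|$ and $c_n=c_J^n$. Consider the unit vectors $\omega_n=\bigwedge_{j\in J}F_j^n$ in the Hilbert space $\bigwedge^d\mathbb H$, where the inner product of two wedges is the determinant of the inner products of their factors. Thus $|\ip{\omega_n}{\omega_m}|$ is the product of the cosines of the principal angles between the two spans, while $\norm{P_J^n-P_J^m}$ is the largest sine. Hence
\begin{equation}\label{eq:wedge}
\norm{P_J^n-P_J^m}^2\le1-\ip{\omega_n}{\omega_m}^2\le d\,\norm{P_J^n-P_J^m}^2 .
\end{equation}
If $W_J^n\not\to0$, then Lemma \ref{lem:angle}, \eqref{eq:cW} and \eqref{eq:wedge} show that no member converges. So assume $c_n\to1$. Start at a large $n_0$ and choose signs with $\ip{\omega_n}{\omega_{n+1}}=c_n>0$. Successive terms are then too close to allow a change of sign. By \eqref{eq:wedge}, $P_J^n$ therefore converges if and only if $\omega_n$ does. The same is true for every member of $\mathcal M$.

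\emph{A martingale.} Generate a random member by Lemma \ref{lem:rep}, and let orthogonal operators act on wedges factor by factor. The eigenvalues indexed by $J$ are simple, so $Q_n\omega_n=\chi_n\omega_n$ with $\chi_n=\pm1$. Put
\[
\tilde\omega_n=\chi_{n_0}\cdots\chi_{n-1}\,G_{n-1}\omega_n .
\]
This is the wedge of the components of the random member. It is $\mathcal F_n$-measurable and satisfies $\ip{\tilde\omega_n}{\tilde\omega_{n+1}}=c_n$.

Expand $\omega_{n+1}$ in wedges of an orthonormal eigenbasis of $S_n$. A basis wedge $\omega\ne\pm\omega_n$ omits some $F_j^n$ with $j\in J$. Multiplying $Q_n$ on the right by the reflection of that vector preserves its law, changes the sign of $\chi_n$ and leaves $Q_n\omega$ unchanged. So $\EQ[\chi_nQ_n\omega]=0$. Since $\chi_nQ_n\omega_n=\omega_n$, we get $\EQ[\chi_nQ_n\omega_{n+1}]=c_n\omega_n$, that is,
\begin{equation}\label{eq:mart}
\EQ[\tilde\omega_{n+1}\mid\mathcal F_n]=c_n\tilde\omega_n .
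\end{equation}

(i) Here $\kappa_n=\prod_{m\ge n}c_m\to1$. By \eqref{eq:mart}, $M_n=\kappa_n\tilde\omega_n$ is a bounded martingale in a separable Hilbert space. It converges almost surely to a unit vector $\tilde\omega_\infty$, and so does $\tilde\omega_n$. Moreover $\EQ[\tilde\omega_\infty\mid\mathcal F_n]=\kappa_n\tilde\omega_n$, which gives
\[
\EQ\norm{\tilde\omega_n-\tilde\omega_\infty}^2=2(1-\kappa_n).
\]
The right side is $(1+o(1))\rho_J^n$, because $\log\kappa_n$ is half the sum of the terms $\log(1-w_{jk}^m)$ and $\rho_J^n\to0$.

The increments have deterministic norms, $\norm{M_{m+1}-M_m}^2=\kappa_{m+1}^2-\kappa_m^2$. Their sum over $m\ge n$ is $1-\kappa_n^2\le\rho_J^n$. By \citet[Theorem 3.5]{Pin}, a Hilbert space valued martingale started at zero, whose increments are bounded in norm by constants $b_m$, reaches norm $x$ with probability at most $2\exp(-x^2/(2\sum b_m^2))$. The tail bound follows, since by \eqref{eq:wedge} the random member satisfies
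\[
\norm{P_J^n-P_J^\infty}^2\le1-\ip{\tilde\omega_n}{\tilde\omega_\infty}^2\le\norm{\tilde\omega_\infty-M_n}^2 .
\]

(ii) Let $\Omega_0$ be the event that $\tilde\omega_n$ converges. Let $\xi$ equal the limit on $\Omega_0$ and zero elsewhere, and put $\xi_n=\EQ[\xi\mid\mathcal F_n]$. For fixed $n$, \eqref{eq:mart} and \eqref{eq:cW} give
\[
|\EQ\ip{\tilde\omega_m}{\xi_n}|\le c_n\cdots c_{m-1}\to0\qquad(m\to\infty).
\]
As $\xi_n\to\xi$ in $L^2(\Q)$, it follows that $\EQ\ip{\tilde\omega_m}{\xi}\to0$. By dominated convergence the same sequence tends to $\Q(\Omega_0)$. Hence $\Q(\Omega_0)=0$.
\end{proof}

\begin{corollary}\label{cor:gap}
Under A\ref{A2}, the component $F_j^n$ converges for almost every member of $\mathcal M$ in each of the following cases, where $c>0$ and the conditions on $g_j^n$ hold for large $n$.
\begin{itemize}
\item[(i)] $\mu_j^n\to\infty$ and $g_j^n\ge c\mu_j^n$. Then $\EQ\norm{F_j^n-F_j^\infty}^2=\mathcal O(1/\mu_j^n)$.
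\item[(ii)] $g_j^n\ge cn^\beta$ with $\beta>1/2$. Then $\EQ\norm{F_j^n-F_j^\infty}^2=\mathcal O(n^{1-2\beta})$.
\end{itemize}
\end{corollary}
\begin{proof}
By \eqref{eq:inter},
\begin{equation}\label{eq:Wgap}
W_j^n\le\frac{\sigma^2\Delta_j^n}{g_j^ng_j^{n+1}}\le\frac{\sigma^4}{g_j^ng_j^{n+1}} .
\end{equation}
In case (i) the middle term is at most $\sigma^2c^{-2}(1/\mu_j^n-1/\mu_j^{n+1})$, which telescopes. In case (ii) use the last term.
\end{proof}

We now turn to statements without exceptional sets. A superscript $C$ marks quantities computed from $\Gamma_C^n$ instead of $\Gamma_y^n$. Let $v_j^n$ be a unit eigenvector of $(\Lambda^n)'\Lambda^n$ for its $j$-th eigenvalue $\mu_j^{n,C}$, so that $F_j^{n,C}=(v_j^n)'F$.

\begin{theorem}[Every Covariance Structure]\label{thm:all}
Assume A\ref{A1}, let $j\le r$ and suppose that $g_j^{n,C}\to\infty$.
\begin{itemize}
\item[(i)] For all large $n$,
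\[
\min_\pm\norm{F_j^n\pm(v_j^n)'F}^2\le\frac{2B_e}{\mu_j^{n,C}}+\frac{12B_e^2}{(g_j^{n,C})^2}.
\]
Hence $F_j^n$ converges if and only if $v_j^n$ converges up to sign. If $v_j^n\to v_j$, then $F_j^n$ and $F_j^{n,C}$ have the common limit $v_j'F$.
\item[(ii)] Convergence holds for every sequence of loadings for which the matrices $(\Lambda^n)'\Lambda^n$, $n\in\mathbb N$, have the given eigenvalues if and only if
\[
\sum_n\big(W_j^{n,C}\big)^{1/2}<\infty .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Write $\nu_k=\mu_k^{n,C}$, $g=g_j^{n,C}$, $\mu=\mu_j^n$ and $p=p_j^n$. Let $u_1,\dots,u_r$ be the corresponding orthonormal eigenvectors of $\Gamma_C^n$. Take $n$ so large that $g\ge2B_e$ and $\nu_r>0$. Weyl's inequality gives $\nu_j\le\mu\le\nu_j+B_e$. Thus $\mu\ge g$, and $|\mu-\nu_k|\ge g/2$ for $k\ne j$. We have the orthogonal decomposition
\[
F_j^n=\mu^{-1/2}p'e^n+\sum_{k\le r}(\nu_k/\mu)^{1/2}(p'u_k)F_k^{n,C}.
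\]
The first term has squared norm at most $B_e/\nu_j$. For the others, $(\mu-\nu_k)\,p'u_k=p'\Gamma_e^nu_k$ and $\sum_k(p'\Gamma_e^nu_k)^2\le B_e^2$. For $k\ne j$,
\[
\frac{\nu_k}{\mu(\mu-\nu_k)^2}\le\frac1{(\mu-\nu_k)^2}+\frac1{\mu|\mu-\nu_k|}\le\frac6{g^2}.
\]
So $1-\ip{F_j^n}{F_j^{n,C}}^2\le B_e/\nu_j+6B_e^2/g^2$. The bound follows from $2-2|a|\le2(1-a^2)$ for $|a|\le1$.

(ii) By (i) it suffices to treat the common component. So let $\mathbb H$ be the $r$-dimensional factor space, and drop the indices $C$ and $j$. Choose signs with $\ip{F^n}{F^{n+1}}=c^n$, and put $s_n=(1-(c^n)^2)^{1/2}$. Then $\norm{F^{n+1}-F^n}^2\le2W^n$ for all loadings with the given eigenvalues. This proves sufficiency.

Conversely, suppose that the series diverges, so that $\sum s_n=\infty$ by \eqref{eq:cW}. We may assume $F^n\to F^\infty$ for the given loadings, since otherwise there is nothing to prove. In particular $s_n\to0$. When $s_n>0$, write
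\[
F^{n+1}=c^nF^n+s_nh_n,\qquad \norm{h_n}=1,\quad h_n\perp F^n .
\]
Finitely many caps $\{f:\ip fh\ge1/2\}$ cover the unit sphere of $\mathbb H$. Hence there is a unit vector $h$ such that the set $N=\{n:s_n>0,\ \ip{h_n}{h}\ge1/2\}$ satisfies $\sum_{n\in N}s_n=\infty$.

The reflection $R_n=I-2P^n$ belongs to $\mathcal O_n$. The product $V_n=R_nR_{n+1}$ satisfies $\norm{V_n-I}=2s_n$ and $(V_n-I)F^{n+1}=-2s_nh_n$. Therefore
\[
(V_n-I)F^\infty=-2s_nh_n+o(s_n).
\]
Let $\varepsilon=1/100$. Choose finite sets $N_1,N_2,\ldots\subset N$ with
\[
m_b:=1+\max N_b<\min N_{b+1},\qquad \varepsilon\le\sum_{n\in N_b}s_n\le2\varepsilon .
\]
Let $\bar V_b$ be the product of the $V_n$, $n\in N_b$, in increasing order. Expanding it gives
\[
\Big\lVert\bar V_b-I-\sum_{n\in N_b}(V_n-I)\Big\rVert\le e^{4\varepsilon}-1-4\varepsilon\le9\varepsilon^2 .
\]
Thus $\ip{F^\infty-\bar V_bF^\infty}{h}\ge\varepsilon-9\varepsilon^2-o(1)$. Also $\norm{\bar V_b-I}\le4\varepsilon$. For large $b$ we conclude that $\min_\pm\norm{\bar V_bF^\infty\pm F^\infty}\ge\varepsilon/2$.

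Apply Lemma \ref{lem:rep} with $Q_n=R_n^{a_n}$, where $a_n$ is the number of elements of $\{n-1,n\}$ in $\bigcup_bN_b$. This gives new loadings with the same eigenvalues, and $G_{m_b}=\bar V_1\cdots\bar V_b$. Their component at $n=m_b$ is $\pm G_{m_b}F^{m_b}$. Whatever the signs, its distance from the component at $n=m_{b-1}$ is at least
\[
\min_\pm\norm{\bar V_bF^{m_b}\pm F^{m_{b-1}}}\ge\varepsilon/2-o(1).
\]
So the new components do not converge.
\end{proof}

Under \eqref{eq:old} the gaps are of order $n$, and the eigenvectors $v_j^n$ converge at rate $n^{-1/2}$. Part (i) then gives \eqref{eq:oldrate}, both for $y$ and for $C$. Part (i) also carries Theorem \ref{thm:ae} for the common component over to $F_j^n$, whatever the idiosyncratic term in A\ref{A1}.

The condition $g_j^{n,C}\to\infty$ cannot be dropped. Let $y_1=2F_1$, let $y_i=F_1$ for odd $i\ge3$, and let $y_i=F_2+e_i$ for even $i$. Take uncorrelated $e_i$ with variances in $\{0,9\}$, whose running mean $\bar\sigma_m^2$ has lower limit $0$ and upper limit $9$. The gap is $3$ or $4$, and $v_1^n$ is constant. For $n=2m$, the largest eigenvalues of the odd and even series are $m+3$ and $m+\bar\sigma_m^2+o(1)$. So $F_1^n$ is infinitely often equal to $\pm F_1$ and infinitely often orthogonal to it.

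\section{The Remaining Rotational Indeterminacy}
To describe the components when they do not converge, we need a result on products of small random rotations.

\begin{lemma}\label{lem:haar}
Let $d\ge2$ and let $U_m\in SO(d)$ tend to $I$. Suppose that $\sum_m\norm{(U_m)_{K,K^c}}_F^2=\infty$ for every nonempty proper subset $K$ of $\{1,\dots,d\}$. Let $A_m=D_mU_mD_m$, where the $D_m$ are independent diagonal matrices of independent fair signs. Then, for each $n$, the law of $A_m\cdots A_n$ tends to Haar measure on $SO(d)$ as $m\to\infty$.
\end{lemma}
\begin{proof}
In this proof $\E$ averages over the signs. Let $\pi$ be a nontrivial irreducible unitary representation of $SO(d)$, and put $\bar\pi_m=\E\pi(A_m)$. By the Peter--Weyl theorem, it suffices to show that every sequence with $x_{m+1}=\bar\pi_mx_m$ tends to zero. The norms $\norm{x_m}$ are nonincreasing.

Let $X_{jk}$ be the skew-symmetric matrix with entries $1$ at $(j,k)$ and $-1$ at $(k,j)$, and let $L_{jk}=d\pi(X_{jk})$. For large $m$,
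\[
A_m=\exp Y_m,\qquad Y_m=\sum_{j<k}\epsilon_j\epsilon_k\,\eta_{jk}^mX_{jk},
\]
where the $\epsilon_j$ are the signs in $D_m$ and the $\eta_{jk}^m\to0$ are deterministic. The operator $L=d\pi(Y_m)$ is skew-Hermitian, has mean zero, and has norm at most $1/2$ for large $m$. Hence $\norm{e^Lx-x-Lx}\le\frac12\norm{L^2x}\le\frac14\norm{Lx}$. Since the products $\epsilon_j\epsilon_k$ are orthonormal,
\[
\norm x^2-\norm{\bar\pi_mx}^2=\E\norm{e^Lx-\bar\pi_mx}^2\ge\frac9{16}\E\norm{Lx}^2=\frac9{16}\sum_{j<k}(\eta_{jk}^m)^2\norm{L_{jk}x}^2 .
\]
Taking $x=x_m$ and summing gives
\begin{equation}\label{eq:energy}
\sum_m\sum_{j<k}(\eta_{jk}^m)^2\norm{L_{jk}x_m}^2<\infty .
\end{equation}

Suppose that $(x_m)$ has a cluster point $x\ne0$. Call $j$ and $k$ equivalent if $j=k$ or $L_{jk}x=0$. This relation is transitive because $[X_{jk},X_{kl}]=X_{jl}$ for distinct $j,k,l$. It has at least two classes, because $\pi$ has no nonzero invariant vector. Split $Y_m=Y^{\rm in}+Y^{\rm out}$ into the terms within and between classes. Let $b_m$ be the sum of $(\eta_{jk}^m)^2$ over inequivalent pairs $j<k$.

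We have $\pi(\exp Y^{\rm in})x=x$. By Taylor's theorem, $\pi(\exp Y_m)x-x$ is a linear function of $Y^{\rm out}$, with coefficients depending on $Y^{\rm in}$, plus a remainder $\mathcal O(b_m)$. Multiply the signs in each class by a common independent fair sign. This preserves their law, fixes $Y^{\rm in}$ and averages $Y^{\rm out}$ to zero. So $\norm{\bar\pi_mx-x}\le Cb_m$ for a constant $C>0$, and
\begin{equation}\label{eq:trap}
\norm{x_{m+1}-x}\le\norm{x_m-x}+Cb_m .
\end{equation}
Choose $\delta>0$ such that, for each inequivalent pair, $\norm{L_{jk}z}$ is bounded away from zero on the ball $\norm{z-x}\le\delta$. By \eqref{eq:energy}, the sum of $b_m$ over the times at which $x_m$ lies in this ball is finite. Take a time at which $\norm{x_m-x}\le\delta/2$ and the remainder of this sum is below $\delta/(2C)$. By \eqref{eq:trap}, the sequence never leaves the ball afterwards. Hence $\sum_mb_m<\infty$.

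Finally, $\exp Y^{\rm in}$ is block diagonal and $\norm{\exp Y_m-\exp Y^{\rm in}}_F\le\norm{Y^{\rm out}}_F$. For a class $K$ this gives $\norm{(U_m)_{K,K^c}}_F^2\le2b_m$, which contradicts the hypothesis.
\end{proof}

\begin{theorem}[The Remaining Rotations]\label{thm:haar}
Assume A\ref{A1} and let $1,\dots,r$ be regular. Form the graph on $\{1,\dots,r\}$ that joins $j$ and $k$ when $\sum_nw_{jk}^n=\infty$.
\begin{itemize}
\item[(i)] For almost every member of $\mathcal M$, $P_J^n$ converges for each connected component $J$. The factor space is the orthogonal sum of the ranges of the limits, and $F_j^n$ converges if and only if $j$ is isolated.
\item[(ii)] Let $J$ be a connected component of size $d\ge2$, and suppose $W_j^n\to0$ for all $j\in J$. For the random member of Lemma \ref{lem:rep} there are an orthonormal basis $Z$ of the range of $P_J^\infty$ and matrices $O_n\in SO(d)$ such that, with suitable signs,
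\[
\norm{(F_j^n)_{j\in J}-O_nZ}\to0\quad\text{almost surely},
\]
and the law of $O_n$ tends to Haar measure. Almost surely, every orthonormal basis of this range is, up to signs, a subsequential limit of $(F_j^n)_{j\in J}$.
\end{itemize}
\end{theorem}
By \eqref{eq:Wgap}, the condition in (ii) holds under A\ref{A2} whenever the gaps diverge. If it fails for some $j$, then $F_j^n$ converges for no member of $\mathcal M$, and we do not describe its cluster set.

\begin{proof}
(i) Interlacing gives $\Delta_k^n\le\mu_k^{n+1}-\mu_{k+1}^{n+1}$, so $\sum_{k>r}\Delta_k^n\le\mu_{r+1}^{n+1}\le B_e$. For $j\le r$ and large $n$ it follows that
\[
\sum_{k>r}w_{jk}^n\le B_e\Big(\frac1{\mu_j^n-B_e}-\frac1{\mu_j^{n+1}-B_e}\Big),
\]
which is summable. Thus $\sum_nW_J^n<\infty$ for each connected component, while $\sum_nW_j^n=\infty$ if $j$ is not isolated. Apply Theorem \ref{thm:ae}. The projections $P_J^n$ are mutually orthogonal, and their sum converges to the projection on the factor space.

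(ii) Start at a large $n_0$. For the given process, let $F^n$ be the column $(F_j^n)_{j\in J}$, with signs such that $\ip{F_j^n}{F_j^{n+1}}=c_j^n$. Write
\[
F^{n+1}=B_nF^n+\ell_n,
\]
where $B_n$ is a $d\times d$ matrix and the entries of $\ell_n$ are orthogonal to those of $F^n$. The diagonal entries of $B_n$ tend to one and its rows have norm at most one, so $B_n\to I$. By Lemma \ref{lem:angle} its singular values lie in $[c_J^n,1]$. Its orthogonal polar factor $U_n\in SO(d)$ therefore satisfies
\begin{equation}\label{eq:polar}
\norm{B_n-U_n}\le W_J^n,\qquad \norm{\ell_n}^2=d-\norm{B_n}_F^2\le d\,W_J^n .
\end{equation}
Both bounds are summable.

For a nonempty proper subset $K$ of $J$, connectedness gives $\sum_nW_K^n=\infty$. By Lemma \ref{lem:angle} and \eqref{eq:cW}, $\sum_n[1-(\det(B_n)_{K,K})^2]=\infty$. By \eqref{eq:polar} the same holds with $U_n$ in place of $B_n$. Orthogonality of $U_n$ gives
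\[
1-(\det(U_n)_{K,K})^2\le\norm{(U_n)_{K,J\setminus K}}_F^2,
\]
so Lemma \ref{lem:haar} applies to $(U_n)$.

The random $Q_n$ multiplies the entries of $F^n$ by independent fair signs. Let $D_n$ be the product of the resulting diagonal matrices for the times $n_0,\dots,n$, with $D_{n_0-1}=I$. Each $D_n$ is a matrix of independent fair signs and is independent of $\mathcal F_n$. The components of the random member are $\tilde F^n=D_{n-1}G_{n-1}F^n$, where $G_{n-1}$ acts on each entry. They satisfy
\[
\tilde F^{n+1}=D_nB_nD_n\tilde F^n+D_nG_n\ell_n .
\]
Put $A_n=D_nU_nD_n$, $O_{n_0}=I$, $O_{n+1}=A_nO_n$ and $Z_n=O_n'\tilde F^n$. By \eqref{eq:polar},
\[
Z_{n+1}=Z_n+\mathcal O(W_J^n)+O_{n+1}'D_nG_n\ell_n .
\]
Replacing $Q_n$ by $Q_n(I-2P_J^n)$ preserves its law, turns $D_n$ into $-D_n$, and leaves $A_n$ and $G_n\ell_n$ unchanged. So the last term is a martingale difference, and its squared norms are summable by \eqref{eq:polar}. Hence $Z_n$ converges almost surely to an orthonormal basis $Z$ of the limit space, and $\tilde F^n-O_nZ\to0$.

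Let $\phi$ be continuous on $SO(d)$, with Haar integral $\bar\phi$. Since $A_{m-1}\cdots A_n$ is independent of $\mathcal F_n$, Lemma \ref{lem:haar} gives
\[
\EQ[\xi\,\phi(O_m)]\to\bar\phi\;\EQ\xi
\]
for every bounded $\mathcal F_n$-measurable $\xi$. By approximation in $L^1$ this holds for every bounded $\xi$. The choice $\xi=1$ gives convergence in law.

Now fix a nonempty open set. Let $\phi\ge0$ be supported in it with $\bar\phi>0$, and let $\xi$ indicate the event that $O_m$ visits it only finitely often. The left side tends to zero by dominated convergence, so this event is null. Running through a countable base shows that almost surely every element of $SO(d)$ is a cluster point of $(O_m)$. Bases of the opposite orientation are obtained by changing one sign.
\end{proof}

A two-factor family shows that the thresholds are attained. Take loadings of unit length and no idiosyncratic term, so that the two eigenvalues are $(n\pm g_n)/2$. A new loading at angle $\varphi$ to the first eigenvector changes the gap from $g$ to $|g+e^{2\mathrm i\varphi}|$. Hence every sequence with $g_1=1$, $g_n\ge1$ and $|g_{n+1}-g_n|\le1$ occurs, and
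\[
W_1^n=W_2^n=\frac{1-(g_{n+1}-g_n)^2}{4g_ng_{n+1}} .
\]
\begin{itemize}
\item[(a)] Let $g_n=1+c(n-1)$ with $0<c<1$. The eigenvalues divided by $n$ have distinct positive limits. Almost every member converges, with mean squared error asymptotic to $(1-c^2)/(4c^2n)$. By Theorem \ref{thm:all}(ii), some members do not converge.
\item[(b)] Let $g_n=n^\beta$ with $1/2<\beta<1$. Then $\Gamma_\Lambda=I_2/2$, so \eqref{eq:old} fails for every member. Almost every member still converges, with mean squared error asymptotic to $n^{1-2\beta}/(8\beta-4)$.
\item[(c)] Let $g_n=n^\beta$ with $0<\beta\le1/2$. For almost every member, the components approach every orthonormal basis of the factor space, up to signs.
\end{itemize}
Distinct limits of the scaled eigenvalues are thus neither sufficient nor necessary for convergence. The conditions and the rate in Corollary \ref{cor:gap}(ii) cannot be improved within the scale $n^\beta$.

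\section{Estimation without Rotation Matrices}\label{sec:est}
Whenever the limit exists, it is the target of the usual estimator, provided $T$ is large enough to resolve the gap. Let $\hat\Gamma^n=T^{-1}\sum_{t\le T}y_t^n(y_t^n)'$ have $j$-th eigenvalue $\hat\mu$ and unit eigenvector $\hat p$, with $\hat p'p_j^n\ge0$. Put $\hat F_{jt}^n=\hat\mu^{-1/2}\hat p'y_t^n$ and $\hat\Lambda_{ij}=\hat\mu^{1/2}\hat p_i$.

\begin{assumption}[Sample Covariances]\label{A3}
$\sup_{i,l}\E\big(T^{-1}\sum_{t\le T}y_{it}y_{lt}-\E y_{it}y_{lt}\big)^2=\mathcal O(T^{-1})$.
\end{assumption}

\begin{theorem}\label{thm:est}
Assume A\ref{A2}, A\ref{A3} and $\liminf\mu_j^n/n>0$. Suppose that $\delta_n=\norm{F_j^n-F_j^\infty}\to0$, and put $\Lambda_{ij}^\infty=\E y_{it}F_{jt}^\infty$. If $\tau=n/(g_j^n\sqrt T)\to0$, then for fixed $i$ and $t$
\[
\hat F_{jt}^n-F_{jt}^\infty=\mathcal O_p(\tau+\delta_n),\qquad \hat\Lambda_{ij}-\Lambda_{ij}^\infty=\mathcal O_p(\tau+\delta_n).
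\]
\end{theorem}
\begin{proof}
By A\ref{A3}, $\norm{\hat\Gamma^n-\Gamma_y^n}=\mathcal O_p(n/\sqrt T)$. The Davis--Kahan inequality in the form of \citet[Corollary 1]{YWS} states that $\norm{\hat p-p_j^n}\le2^{3/2}\norm{\hat\Gamma^n-\Gamma_y^n}/g_j^n$. Since $g_j^n\le\mu_j^n\le\sigma^2n$, we have $T^{-1/2}=\mathcal O(\tau)$. Together with Weyl's inequality this gives
\[
\norm{\hat\mu^{-1/2}\hat p-(\mu_j^n)^{-1/2}p_j^n}=\mathcal O_p(\tau/\sqrt n).
\]
As $\norm{y_t^n}=\mathcal O_p(\sqrt n)$, we get $\hat F_{jt}^n-F_{jt}^n=\mathcal O_p(\tau)$, and the first claim follows.

Next, $\hat\Lambda_{ij}$ is the $i$-th row of $\hat\Gamma^n$ applied to $\hat\mu^{-1/2}\hat p$. The $i$-th row of $\Gamma_y^n$ has norm $\mathcal O(\sqrt n)$ and is estimated with error $\mathcal O_p(\sqrt{n/T})$. Hence $\hat\Lambda_{ij}=\ip{y_i}{F_j^n}+\mathcal O_p(\tau)$. Finally, $|\ip{y_i}{F_j^n}-\Lambda_{ij}^\infty|\le\sigma\delta_n$.
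\end{proof}

Under \eqref{eq:old} the rate is $T^{-1/2}+n^{-1/2}$, as in \citet{G}. In example (b) the limiting eigenvalues are tied, but for almost every member the estimator is consistent for fixed factors and loadings as soon as $T/n^{2-2\beta}\to\infty$.

\section{Conclusion}
Convergence of the normalised principal components is governed by the angles between successive components, and these angles can be computed from the eigenvalues. Square summability is necessary and sufficient for convergence in almost every covariance structure with those eigenvalues. For the common component, summability is necessary and sufficient for convergence in all of them. The same weights identify the subspaces in which no basis is singled out. In the strong two-factor family above, rotational indeterminacy almost surely persists for gaps $n^\beta$ with $\beta\le1/2$, and disappears for $\beta>1/2$.

\end{document}
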